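# Holonomy Can Learn the Coordinates of AdaGrad

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal AdaGrad can be run on any Riemannian manifold by parallel-transporting its coordinate frame along the iterates. Bécigneul and Ganea set this scheme aside, expecting holonomy to destroy the benefit of adaptivity. We determine what holonomy does to the frame when the losses are i.i.d. In logarithmic time, the frame follows a deterministic differential equation driven by the curvature at the minimizer. When the Hessian there is isotropic, as in centroid estimation, the sign of the curvature decides the outcome. In hyperbolic space, for every initial frame and every step size, the frame converges almost surely to an eigenbasis of the gradient covariance, and the preconditioner converges to that of *full-matrix* AdaGrad. On the sphere, below an explicit step size, all learning rates become equal. We obtain the exact asymptotic regret in both cases. For other Hessians, the frame may freeze or rotate forever.

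## 1 Introduction

Diagonal AdaGrad (Duchi et al., 2011) depends on the basis in which it is run. If the gradients have second moment $\Sigma$, the data-dependent factor in its regret bound grows like $\sqrt T\sum_j\sqrt{\Sigma_{jj}}$, and

$$\operatorname{tr}\Sigma^{1/2}\ \le\ \sum_{j=1}^d\sqrt{\Sigma_{jj}}\ \le\ \sqrt{d\operatorname{tr}\Sigma}.\tag{1}$$

The left end is attained in an eigenbasis of $\Sigma$, where the method matches full-matrix AdaGrad. The right end is attained when the diagonal entries are equal, and the method then has a single learning rate. The ratio of the two ends can approach $\sqrt d$.

On a manifold, one can choose a basis at the starting point and carry it along by parallel transport. Bécigneul & Ganea (2019, Section 3.1, Eq. (6)) write down this scheme and argue against it. Curvature rotates a transported basis, and they expect the rotation to spoil the structure that adaptivity exploits. They develop methods with one learning rate per factor of a product manifold instead.

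This leaves a question: *where does the basis go?* We show that it can go to either end of (1), and that in the Poincaré ball of their experiments it can go to the good end.

**Our contributions.** For i.i.d. losses, we ***(i)*** derive the limiting dynamics of the frame and the learning rates on an arbitrary manifold, together with an asymptotic formula for the regret. For isotropic Hessians, we ***(ii)*** prove that negative curvature almost surely selects a best basis in (1), while positive curvature, under a step-size condition, selects a worst one. We then ***(iii)*** apply this to centroid estimation and show by examples how other Hessians change the picture.

## 2 Preliminaries and notations

### 2.1 Differential geometry

Let $\mathcal M$ be a complete, connected Riemannian manifold of dimension $d\ge2$. Fix $x_*\in\mathcal M$ and identify $T_{x_*}\mathcal M$ with Euclidean $\mathbb R^d$.

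**Curvature.** We write $\mathsf R(y,w)$ for the skew-symmetric curvature endomorphism at $x_*$. If all sectional curvatures at $x_*$ equal $\kappa$, then $\mathsf R(y,w)=\kappa(yw^\top-wy^\top)$.

**Parallel transport.** Near $x_*$ we use normal coordinates $y=\log_{x_*}x$, and identify $T_x\mathcal M$ with $\mathbb R^d$ by transport along the radial geodesic. An orthonormal frame becomes a matrix $E\in O(d)$. It is parallel along a curve when

$$\dot E=-\omega_y(\dot y)E,\qquad\omega_y(w)=\tfrac12\mathsf R(y,w)+O(|y|^2|w|),\tag{2}$$

where $\omega$ is the smooth connection form (Berline et al., 1992, Chapter 1).

### 2.2 Stochastic optimization

Let $f_1,f_2,\dots$ be i.i.d. smooth functions on $\mathcal M$, and let $f=\mathbb Ef_1$. Let $\mathcal X$ be a compact feasible set, and let $\Pi:\mathcal M\to\mathcal X$ be a measurable map fixing $\mathcal X$ pointwise. We assume throughout:

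- **(A1)** On each compact set, $f_1$ and its derivatives of each order have deterministic bounds.
- **(A2)** On $\mathcal X$, the function $f$ has a unique minimizer $x_*$. It is interior, it is the only critical point in $\mathcal X$, and $H=\operatorname{Hess}f(x_*)\succ0$. Moreover $f\circ\Pi\le f$.
- **(A3)** $\mathbb E[\operatorname{grad}f_1(x)^{\otimes2}]\succ0$ for every $x\in\mathcal X$.

Let $\xi_t=\operatorname{grad}f_t(x_*)$. These vectors are centered. Their covariance is $\Sigma$, with eigenvalues $\sigma_1,\dots,\sigma_d$. The regret is $R_T=\sum_{t\le T}f_t(x_t)-\min_{\mathcal X}\sum_{t\le T}f_t$.

We put $\mathcal F_t=\sigma(f_1,\dots,f_{t-1})$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. A sequence is $\tilde O(t^\gamma)$ if, almost surely, it is $O(t^{\gamma+\varepsilon})$ for every $\varepsilon>0$. The positive constants $c,C$ may change from line to line.

### 2.3 Transported AdaGrad

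Choose $\alpha>0$, a point $x_1\in\mathcal X$, an orthonormal frame $(e_1^j)_{j\le d}$ at $x_1$, and stabilizers $G_0^j>0$. With $g_t=\operatorname{grad}f_t(x_t)$, set

$$G_t^j=G_{t-1}^j+\langle g_t,e_t^j\rangle^2,\qquad\Delta_t=-\alpha\sum_j\frac{\langle g_t,e_t^j\rangle}{\sqrt{G_t^j}}\,e_t^j,\qquad x_{t+1}=\Pi(\exp_{x_t}\Delta_t).\tag{3}$$

The frame $e_{t+1}$ is the parallel transport of $e_t$ along this geodesic step. If $\Pi$ moves the point, any measurable choice of isometry may carry the frame the rest of the way. This is the scheme of Bécigneul & Ganea, with the usual stabilizer and projection.

Let $y_t$ and $E_t$ represent $x_t$ and $e_t$ as in Section 2.1. Outside a fixed normal ball of radius at most $1$, set $y_t=0$ and $E_t=I$. Put $v_t^j=G_{t-1}^j/t$. We study the $\mathcal F_t$-measurable state

$$\theta_t=(E_t,v_t)\in\Theta:=O(d)\times(0,\infty)^d\subset\mathbb R^{d^2+d}.$$

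For $\theta=(E,v)$, define

$$a_j=\frac{\alpha}{\sqrt{v_j}},\qquad A=E\operatorname{diag}(a)E^\top,\qquad S=E^\top\Sigma E,\qquad\delta=(S_{11},\dots,S_{dd}).$$

We call $A_t=A(\theta_t)$ the *preconditioner*, since $\Delta_t\approx-t^{-1/2}A_tg_t$.

## 3 The motion of a transported frame

### 3.1 Holonomy does not die out

We first give the orders of magnitude informally. At time $t$ the iterate is at distance about $t^{-1/4}$ from $x_*$ and takes a step of size $t^{-1/2}$. By (2), the frame turns by the curvature times the signed area swept out as seen from $x_*$.

The random part of this area has size $t^{-3/4}$, so it is square-summable. The mean part has size $1/t$, because the iterates tend to circulate around $x_*$. The mean part is not summable, and it moves the frame on the time scale $\log t$. The averages $v_t$ move on the same scale, so the two are coupled.

### 3.2 The limiting equation

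The eigenvalues of $AH$ are positive. Hence the equation

$$AH\Gamma+\Gamma HA=A\Sigma A\tag{4}$$

has a unique solution $\Gamma=\Gamma(\theta)$, which is positive definite. Define a vector field $F$ on $\Theta$ by

$$\dot E=\Omega E,\qquad\dot v=\delta-v,\qquad\text{where }\ \Omega=\tfrac12\,\mathbb E_{u\sim\mathcal N(0,\Gamma)}\,\mathsf R(u,AHu).\tag{5}$$

Let $\Phi_s$ be its flow, and write $F\varphi$ for the derivative of a function $\varphi$ along $F$. A zero of $F$ is *linearly unstable* if $DF$ has an eigenvalue with positive real part there.

If all sectional curvatures at $x_*$ equal $\kappa$, then

$$\Omega=\tfrac\kappa2(\Gamma HA-AH\Gamma).\tag{6}$$

If also $H=\lambda I$, then $\lambda(E^\top\Gamma E)_{ij}=a_ia_jS_{ij}/(a_i+a_j)$, and therefore

$$(E^\top\dot E)_{ij}=\frac\kappa2\,c_{ij}(v_i-v_j)S_{ij},\qquad c_{ij}=\frac{\alpha^2}{\sqrt{v_iv_j}\,(\sqrt{v_i}+\sqrt{v_j})^2}.\tag{7}$$

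## 4 Transported AdaGrad: convergence guarantees

The first theorem allows any curvature tensor and any $H\succ0$.

**Theorem 1 (Limiting dynamics).** *We have $\operatorname{dist}(x_t,x_*)=\tilde O(t^{-1/4})$, and almost surely $v_t$ approaches $[\sigma_{\min},\sigma_{\max}]^d$. Moreover,*

$$\max_{n\le m\le2n}\big|\theta_m-\Phi_{\log(m/n)}(\theta_n)\big|=\tilde O(n^{-1/4}),\tag{8}$$

$$R_T=\frac14\sum_{t=1}^T\frac{\operatorname{tr}(A_t\Sigma)}{\sqrt t}+\tilde O(T^{1/4}).\tag{9}$$

*Proof.* See Appendix A. ∎

**Theorem 2 (Unstable frames are avoided).** *Suppose all sectional curvatures at $x_*$ equal $\kappa\ne0$. Then the probability that $\theta_t$ converges to some linearly unstable zero of $F$ is zero.*

*Proof.* See Appendix B. ∎

Our main result identifies the limit.

**Theorem 3 (The sign of the curvature selects the basis).** *Suppose $H=\lambda I$ and all sectional curvatures at $x_*$ equal $\kappa$. For every initial point and frame, the following hold almost surely.*

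*(a) If $\kappa<0$, then for every $\alpha>0$ the frame converges to an eigenbasis of $\Sigma$, and*

$$A_t\to\alpha\,\Sigma^{-1/2},\qquad\frac{R_T}{\sqrt T}\to\frac\alpha2\operatorname{tr}\Sigma^{1/2}.$$

*If the $\sigma_i$ are distinct, then $|A_t-\alpha\Sigma^{-1/2}|=\tilde O(t^{-\min(\mu,1/4)})$, where*

$$\mu=\frac{|\kappa|\alpha^2}2\,\min_{i\ne j}\frac{(\sqrt{\sigma_i}-\sqrt{\sigma_j})^2}{\sqrt{\sigma_i\sigma_j}}.$$

*(b) If $\kappa>0$ and $\kappa\alpha^2(\sigma_{\max}/\sigma_{\min}-1)^2<8$, then the frame converges to a basis in which $\Sigma$ has constant diagonal, and*

$$A_t\to\alpha\sqrt{\frac d{\operatorname{tr}\Sigma}}\;I,\qquad\frac{R_T}{\sqrt T}\to\frac\alpha2\sqrt{d\operatorname{tr}\Sigma}.$$

*For larger $\alpha$, the same holds on the event that $\theta_t$ converges.*

*Proof.* See Appendix C. ∎

For comparison, in $\mathbb R^d$ with a fixed frame, Theorem 1 gives $R_T/\sqrt T\to\frac\alpha2\sum_j\sqrt{\Sigma_{jj}}$. At a common $\alpha$, the three terms of (1) thus correspond to negative, zero and positive curvature.

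**The role of the sign.** Take $d=2$, $v_1>v_2$ and $S_{12}>0$, so that a leading eigenvector of $\Sigma$ lies between $e^1$ and $e^2$. The first coordinate has the smaller learning rate and relaxes more slowly, which makes the iterates circulate clockwise. In the hyperbolic plane a clockwise loop turns the frame counterclockwise, so $e^1$ moves toward the eigenvector. On the sphere it moves away.

**The role of the noise.** The flow (5) has whole families of zeros other than the limits in Theorem 3, and an initial frame may lie on one of them. The random part of the holonomy dislodges it. This is why the initialization need not be generic.

**On the speed of alignment.** The update (3) computes no eigendecomposition and no matrix square root, and any $\kappa<0$ produces alignment eventually. The rate depends on $|\kappa|\alpha^2$, so alignment is slow when $\alpha$ is small compared with the radius of curvature.

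## 5 Examples

**Hyperbolic centroids.** Let $\kappa=-1$ and $f_t(x)=\cosh\operatorname{dist}(x,p_t)$. Suppose the i.i.d. points $p_t$ lie in the interior of a closed ball $\mathcal X$ and are not concentrated on a totally geodesic hypersurface. This gives (A1) and (A3).

In the hyperboloid model $f_t$ is linear in $p_t$. Writing $\mathbb Ep_1=\lambda x_*$, we get $f=\lambda\cosh\operatorname{dist}(\cdot,x_*)$. Thus $H=\lambda I$, however anisotropic the data are. The nearest-point projection onto $\mathcal X$ does not increase the distance to $x_*$, which gives (A2). Theorem 3(a) applies.

**Spherical centroids.** Take $f_t(x)=-\langle x,p_t\rangle$ on a cap $\mathcal X$ of radius at most $\pi/4$, with the same conditions on the data. Now $f=-\lambda\cos\operatorname{dist}(\cdot,x_*)$, so again $H=\lambda I$, and we are in the setting of Theorem 3(b). In both examples every loss is geodesically convex on $\mathcal X$.

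**Other Hessians.** The hypothesis $H=\lambda I$ cannot simply be dropped.

**Proposition 4.** *(a) If $H$ is proportional to $\Sigma$, as in well-specified likelihood estimation, then $\Omega\equiv0$ on every manifold and $E_t$ converges almost surely.*

*Now suppose all sectional curvatures at $x_*$ equal $\kappa\neq0$.*

*(b) Let $H=\operatorname{diag}(h)$ and $\Sigma=\operatorname{diag}(\sigma)$. At the zero $(I,\sigma)$ of $F$, rotation in the plane $(i,j)$ has a growth exponent with the sign of $\kappa(\sigma_i-\sigma_j)(\sigma_i/h_i-\sigma_j/h_j)$.*

*(c) If $d=2$, $\Sigma=\begin{pmatrix}3&0\\0&1\end{pmatrix}$ and $H=\begin{pmatrix}2&1\\1&2\end{pmatrix}$, then almost surely the frame rotates forever, through a net angle of order $\log t$.*

*Proof.* (a) If $H=\lambda\Sigma$, then $\Gamma=A/(2\lambda)$. The matrix $\mathbb E[u(AHu)^\top]=\frac12A\Sigma A$ is symmetric, so $\Omega=0$. Now sum (8) over dyadic intervals.

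(b) By (4), the matrix $Q=AH\Gamma-\Gamma HA$ solves

$$AHQ+QHA=A(HA\Sigma-\Sigma AH)A.\tag{10}$$

For $E=e^X$ and $i\ne j$, we have $A_{ij}=(a_j-a_i)X_{ij}$ to first order. The linearization of (6) is therefore

$$\dot X_{ij}=\frac\kappa2\,\frac{a_ia_j(a_j-a_i)(\sigma_ih_j-\sigma_jh_i)}{a_ih_i+a_jh_j}\,X_{ij}.$$

(c) If $\Omega=0$, then (10) shows that $A^{1/2}HA^{1/2}$ and $A^{1/2}\Sigma A^{1/2}$ commute. Two linearly independent, commuting symmetric $2\times2$ matrices have $I$ in their span. Hence $A^{-1}\in\operatorname{span}(H,\Sigma)$.

The matrices $s\Sigma+(1-s)H$ have eigenvalues $2\pm\sqrt{s^2+(1-s)^2}$, so every positive definite element of this span has condition number above $2$. For $v\in[1,3]^2$, the condition number of $A^{-1}$ is at most $\sqrt3$. The angular velocity is therefore bounded away from zero, with constant sign, near each component of $O(2)\times[1,3]^2$. Apply (8). ∎

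## 6 Related work

The closest work is that of Bécigneul & Ganea (2019), who formulate the update and point out the effect of holonomy. Their regret bounds concern a different algorithm and allow adversarial losses. Our results concern i.i.d. losses only.

Other Riemannian adaptive methods use tangent-space coordinates (Roy et al., 2018), row and column structure (Kasai et al., 2019), trivializations (Lezcano-Casado, 2020), an ambient Euclidean space (Sakai & Iiduka, 2024) or one scalar accumulator (Bento et al., 2025). In Euclidean space, SOAP (Vyas et al., 2024) runs a diagonal method in an explicitly computed eigenbasis. We know of no earlier result identifying the limit of a transported adaptive frame.

The circulation of stochastic gradient iterates is known (Chaudhari & Soatto, 2018; Kunin et al., 2021), as is the mean area rate of a linear diffusion (Ghanta et al., 2017). The new element here is the feedback from this area, through curvature, to the preconditioner. Equation (7) is a weighted version of the double-bracket flow of Brockett (1991), with a target $\operatorname{diag}(v)$ that moves with the solution.

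Our tools come from stochastic approximation. We use Poisson-equation correctors (Benveniste et al., 1990) and comparison with a flow (Benaïm, 1999). Lemma 9 is a version of the Łojasiewicz argument in Benaïm (2016). Theorem 2 follows the strategy of Pemantle (1990); see also Benaïm & Raimond (2005) and Raimond & Tarrès (2023). We give a full proof because our noise is nondegenerate only after averaging in time.

## 7 Conclusion

Under i.i.d. losses, the holonomy of transported AdaGrad has a systematic direction. For isotropic Hessians it produces the full-matrix preconditioner in hyperbolic space and a scalar one on the sphere. We have not determined whether the step-size condition in Theorem 3(b) is needed, nor the global behavior of (5) for general Hessians.

## A Proof of Theorem 1

Put $\eta_t=t^{-1/2}$ and $u_t=t^{1/4}y_t$. Choose $c_0,C_0>0$ so that the matrices in (A3) have spectrum in $[2c_0,C_0/2]$. The compact set $K=O(d)\times[c_0,C_0]^d$ is forward invariant under $\Phi$.

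**Lemma 5.** *Almost surely $\theta_t\in K$ for all large $t$, and $\operatorname{dist}(x_t,x_*)=\tilde O(t^{-1/4})$.*

*Proof.* The variables $\langle g_t,e_t^j\rangle^2$ are bounded, with conditional means in $[2c_0,C_0/2]$. The martingale law of large numbers gives the first claim.

Fix $n$, let $\tau=\inf\{t\ge n:\theta_t\notin K\}$, and put $W_t=f(x_t)-f(x_*)$. By (A2) and compactness, $f-f(x_*)$, $|\operatorname{grad}f|^2$ and $\operatorname{dist}(\cdot,x_*)^2$ are comparable on $\mathcal X$. For $n\le t<\tau$, Taylor's formula and $f\circ\Pi\le f$ give $0\le W_{t+1}\le W_t+D_t$, where

$$\mathbb E_tD_t\le-c\eta_tW_t+C\eta_t^2,\qquad|D_t|\le C\eta_t\sqrt{W_t}+C\eta_t^2.$$

For an integer $p\ge2$, use $(W+D)^p\le W^p+pW^{p-1}D+C(W^{p-2}D^2+|D|^p)$ and Young's inequality. With constants depending on $p$, this gives

$$\mathbb E_tW_{t+1}^p\le(1-c\eta_t)W_t^p+C\eta_t^{p+1}.$$

Since $\eta_t^p-\eta_{t+1}^p=O(\eta_t^{p+2})$, induction gives $\mathbb E[W_t^p;\,t\le\tau]=O(\eta_t^p)$. Thus $\mathbb P(W_t>t^{-1/2+\varepsilon},\,t\le\tau)=O(t^{-p\varepsilon})$. Take $p>1/\varepsilon$ and apply Borel–Cantelli. Almost surely $\tau=\infty$ for some $n$, which finishes the proof. ∎

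In the rest of this appendix, we expand step $t$ on the $\mathcal F_t$-measurable event that $\theta_t\in K$, $x_t$ is near $x_*$ and $t$ is large. Martingale differences are set to zero off this event, which almost surely changes finitely many terms.

On this event the projection is inactive. One step is then a random map $(y,\theta,\eta)\mapsto(y^+,\theta^+)$, smooth up to $\eta=0$, with deterministic bounds on its derivatives. Write $O_k$ for a uniform bound $O((|y|+\sqrt\eta)^k)$. Along the trajectory, $O_k=\tilde O(t^{-k/4})$. The gradient satisfies

$$g=\xi+O_1,\qquad\mathbb E_tg=Hy+O_2,\qquad\mathbb E_tgg^\top=\Sigma+O_1.\tag{11}$$

**Lemma 6 (One step).** *With squares taken entrywise,*

$$y^+=y-\eta Ag+O_4,\qquad E^+=E+\eta\,\omega_y(Ag)E+O_5,\qquad v^+=v+\eta^2\big((E^\top g)^2-v\big)+O_8.$$

*In particular, $\theta^+-\theta=O_3$.*

*Proof.* By (3), $v^+=(v+\eta^2(E^\top g)^2)/(1+\eta^2)$ and $\Delta=-\eta Ag+O_6$. The radial and coordinate frames differ by $O(|y|^2)$, and the Christoffel symbols are $O(|y|)$. So the geodesic step satisfies $\dot y(s)=\Delta+O_4$ for $0\le s\le1$.

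Since $\mathsf R(\Delta,\Delta)=0$, (2) gives $\omega_{y(s)}(\dot y(s))=\omega_y(\Delta)+O_5$. This quantity is $O_3$, so integrating the transport equation gives $E^+=E-\omega_y(\Delta)E+O_5$. ∎

**Lemma 7 (Averaging).** *Let $p(u,\theta)$ be a polynomial in $u$ with $C^1$ coefficients, and let $\bar p(\theta)$ be its mean under $u\sim\mathcal N(0,\Gamma(\theta))$. For every real $\gamma$, uniformly in $n\le m\le2n$,*

$$\sum_{t=n}^{m-1}t^{-\gamma}\big(p(u_t,\theta_t)-\bar p(\theta_t)\big)=\tilde O(n^{3/4-\gamma}).$$

*Proof.* Let $\mathcal Lq=-\langle AHu,\nabla_uq\rangle+\frac12\operatorname{tr}(A\Sigma A\,\nabla_u^2q)$. The first term acts invertibly on homogeneous polynomials of each positive degree, because $AH$ has positive spectrum. The second term lowers the degree. Solving from the top degree down gives a polynomial $q$, with $C^1$ coefficients, such that $p-\mathcal Lq$ is independent of $u$. By (4), $\mathcal Lq$ has mean zero under $\mathcal N(0,\Gamma)$. Hence $\mathcal Lq=p-\bar p$.

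Lemma 6 gives $u_{t+1}-u_t=-t^{-1/4}A_tg_t+\tilde O(t^{-3/4})$ and $\theta_{t+1}-\theta_t=\tilde O(t^{-3/4})$. Put $q_t=q(u_t,\theta_t)=\tilde O(1)$. A second-order expansion and (11) give

$$q_{t+1}-q_t=t^{-1/2}(p-\bar p)(u_t,\theta_t)+D_t+\tilde O(t^{-3/4}),$$

where $D_t$ is a martingale difference with an $\mathcal F_t$-measurable bound $\tilde O(t^{-1/4})$.

Multiply by $t^{1/2-\gamma}$ and sum. The left side is $\tilde O(n^{1/2-\gamma})$ by summation by parts. The martingale term is $\tilde O(n^{3/4-\gamma})$ by Lemma 10, and the remainder has the same order. ∎

Theorem 2 will need an error smaller than the noise scale $n^{-1/4}$. The next lemma obtains one by a parity argument.

**Lemma 8 (Expansion).** *For every $C^8$ function $\varphi:\Theta\to\mathbb R$ there is a $C^1$ matrix function $B$ such that, uniformly in $m\ge n$,*

$$\varphi(\theta_m)-\varphi(\theta_n)=\sum_{t=n}^{m-1}\left(\frac{F\varphi(\theta_t)}t+\frac{\langle B(\theta_t)u_t,A_t\xi_t\rangle}{t^{3/4}}\right)+\tilde O(n^{-1/2}).\tag{12}$$

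*Moreover $B(\theta)\ne0$ whenever $d_E\varphi(\theta)[\mathsf R(y,w)E]\neq0$ for some $y,w$.*

*Proof.* Define a skew matrix $Z(\theta)$ by $\langle Zy,w\rangle=\frac12d_E\varphi[\mathsf R(y,w)E]$. By (2), (11) and Lemma 6,

$$\begin{aligned}\varphi(\theta^+)-\varphi(\theta)&=\eta\langle Zy,A\xi\rangle+O_4,\\ \mathbb E_t[\varphi(\theta^+)-\varphi(\theta)]&=\eta\langle Zy,AHy\rangle+\eta^2\langle\nabla_v\varphi,\delta-v\rangle+O_5.\end{aligned}$$

Let $P(\theta)$ be the symmetric solution of $PAH+HAP=Z^\top AH+HAZ$. Then $\langle Py,AHy\rangle=\langle Zy,AHy\rangle$ for all $y$. By Lemma 6, the increment of $q=\frac12\langle P(\theta)y,y\rangle$ is

$$-\eta\langle Py,Ag\rangle+\tfrac12\eta^2\langle PAg,Ag\rangle+O_5.$$

By (4), with $u\sim\mathcal N(0,\Gamma)$,

$$\tfrac12\operatorname{tr}(PA\Sigma A)=\mathbb E\langle Pu,AHu\rangle=\mathbb E\langle Zu,AHu\rangle=d_E\varphi[\Omega E].$$

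Put $\psi=\varphi+q$ and $B=Z-P$. Adding the two increments gives

$$\psi^+-\psi=\eta\langle By,A\xi\rangle+O_4,\qquad\mathbb E_t[\psi^+-\psi]=\eta^2F\varphi+O_5.\tag{13}$$

The last remainder is a deterministic $C^7$ function of $(y,\theta,\eta)$. Up to $O_6$, it equals its Taylor terms of types $y^5$, $\eta y^3$ and $\eta^2y$. Along the trajectory it is therefore $t^{-5/4}p(u_t,\theta_t)+\tilde O(t^{-3/2})$, where $p$ is *odd* in $u$. Thus $\bar p=0$. Lemma 7, summed over dyadic intervals, bounds the partial sums of this remainder from time $n$ by $\tilde O(n^{-1/2})$.

The $O_4$ term in (13), minus its conditional mean, is a martingale difference of size $\tilde O(t^{-1})$. By Lemma 10 its partial sums are also $\tilde O(n^{-1/2})$. Finally, $\psi-\varphi=\tilde O(t^{-1/2})$. This proves (12).

Since $Z$ is skew and $P$ is symmetric, $Z\ne0$ implies $B\ne0$. ∎

*Proof of Theorem 1.* Apply (12) to the coordinates of $\theta$. By Lemma 10,

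$$\theta_m-\theta_n=\sum_{t=n}^{m-1}F(\theta_t)/t+\tilde O(n^{-1/4}).$$

For $m\le2n$, the points $\Phi_{\log(m/n)}(\theta_n)$ satisfy the same relation with error $O(1/n)$. Gronwall's inequality on $K$ gives (8).

We always have $\delta\in[\sigma_{\min},\sigma_{\max}]^d$. So $\Phi_s$ contracts the distance from $v$ to this cube by at least the factor $e^{-s}$. With (8), this shows that $v_t$ approaches the cube.

For the regret, $f(x_t)-f(x_*)=\frac12t^{-1/2}\langle Hu_t,u_t\rangle+\tilde O(t^{-3/4})$. Multiplying (4) by $A^{-1}$ and taking traces gives $\operatorname{tr}(H\Gamma)=\frac12\operatorname{tr}(A\Sigma)$. By Lemma 7, $\sum_{t\le T}(f(x_t)-f(x_*))$ equals the right side of (9). Replacing $f$ by $f_t$ in this sum adds a martingale with increments $\tilde O(t^{-1/4})$, which is $\tilde O(T^{1/4})$.

It remains to replace $x_*$ by the best comparator. Hoeffding's inequality on a $1/T$-net shows that the gradient of $\sum_{t\le T}(f_t-f)$ is $\tilde O(\sqrt T)$, uniformly on a ball about $x_*$ containing $\mathcal X$. For $x\in\mathcal X$ at distance $r$ from $x_*$, it follows that

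$$\sum_{t\le T}\big(f_t(x_*)-f_t(x)\big)\le-cTr^2+r\,\tilde O(\sqrt T)\le\tilde O(1).\qquad∎$$

## B Proof of Theorem 2

Fix a linearly unstable zero $\theta^\circ$. We find a neighborhood $U$ for which the event $\mathcal C=\{\theta_t\text{ converges to a zero of }F\text{ in }U\}$ is null. Countably many such neighborhoods cover all linearly unstable zeros, so this suffices.

**Unstable coordinates.** By Lemma 11(a), a center-stable manifold at $\theta^\circ$ is the zero set of a $C^8$ submersion $\varphi=(\varphi_1,\dots,\varphi_k)$, with $k\ge1$. Extend $\varphi$ to $\Theta$ using a cutoff. Local invariance and Hadamard's lemma give $F\varphi=\Lambda(\theta)\varphi$ near $\theta^\circ$, with $\Lambda$ continuous. At $\theta^\circ$ we have

$$d\varphi\circ DF=\Lambda\,d\varphi,\tag{14}$$

so all eigenvalues of $\Lambda(\theta^\circ)$ have positive real part. After a linear change of $\varphi$, we may assume $\langle\Lambda z,z\rangle\ge c|z|^2$ on a relatively compact neighborhood $U$. In particular, $\varphi$ vanishes at the zeros of $F$ in $U$. Hence $z_t:=\varphi(\theta_t)\to0$ on $\mathcal C$.

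**The noise reaches these coordinates.** Suppose $d_E\varphi(\theta^\circ)=0$. Then $d_v\varphi$ is onto. Applying (14) to the $v$-directions, where $\partial_v(\delta-v)=-I$, gives $\Lambda(\theta^\circ)=-I$, a contradiction.

Since $\kappa\ne0$, the matrices $\mathsf R(y,w)$ span all skew matrices. So at least one of the matrices $B_l$ that Lemma 8 associates with the $\varphi_l$ is nonzero at $\theta^\circ$. Put

$$M_t=t^{-3/4}\big(\langle B_l(\theta_t)u_t,A_t\xi_t\rangle\big)_{l\le k},\qquad w_t=\mathbb E_t|M_t|^2=t^{-3/2}p(u_t,\theta_t).$$

Here $p$ is quadratic in $u$, with mean $\bar p=\sum_l\operatorname{tr}(B_l\Gamma B_l^\top A\Sigma A)$. After shrinking $U$, we have $\bar p\ge c$ on $U$. Also $|M_t|\le Ct^{-1/2}$ when $\theta_t\in U$, because $|y_t|\le1$.

**Localization.** For a starting time $n$, define

$$\zeta_m=z_n+\sum_{t=n}^{m-1}\big(F\varphi(\theta_t)/t+M_t\big).$$

Let $\mathcal G_n$ be the event that $\theta_m\in U$ and $|z_m-\zeta_m|\le n^{-1/3}$ for all $m\ge n$, and that

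$$\sum_{t=n}^{2n-1}w_t\ge c_1n^{-1/2},\qquad\sum_{t\ge n}w_t\le C_1n^{-1/2}.$$

By Lemmas 7 and 8, there are deterministic $c_1,C_1>0$ such that, almost surely on $\mathcal C$, the event $\mathcal G_n$ holds for all large $n$.

Let $\tau$ be the first $m\ge n$ at which $\theta_m\notin U$, or $|z_m-\zeta_m|>n^{-1/3}$, or $\sum_{t=n}^mw_t>C_1n^{-1/2}$. This is a stopping time, and $\tau=\infty$ on $\mathcal G_n$. For $n\le t<\tau$,

$$\zeta_{t+1}=\zeta_t+\Lambda(\theta_t)\zeta_t/t+M_t+O(n^{-1/3}/t).\tag{15}$$

Define $h>0$ by $h^2=c_1n^{-1/2}/10$, and let $\tau'$ be the first $m\ge n$ with $|\zeta_m|\ge h$. Take $n$ large, so that $n^{-1/3}$ is negligible compared with $h$.

**Reaching distance $h$.** Let $\nu=\min(\tau,\tau',2n)$. For $t<\nu$, (15) gives

$$\mathbb E_t|\zeta_{t+1}|^2\ge|\zeta_t|^2+w_t-Chn^{-1/3}/t.$$

If $\nu>n$, the bound on the increments gives $|\zeta_\nu|\le2h$. Optional stopping yields $\mathbb E_n\sum_{n\le t<\nu}w_t\le5h^2$. On $\mathcal G_n\cap\{\tau'>2n\}$ this sum is at least $10h^2$. Therefore

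$$\mathbb P(\mathcal G_n,\ \tau'>2n\mid\mathcal F_n)\le\tfrac12.\tag{16}$$

**Not returning.** If $\tau'\le t<\tau$ and $|\zeta_t|\ge h/2$, pairing (15) with $\zeta_t/|\zeta_t|$ gives

$$|\zeta_{t+1}|\ge|\zeta_t|+\langle M_t,\zeta_t/|\zeta_t|\rangle.$$

Sum the last term over $\tau'\le t<\min(m,\tau)$, reading it as zero when $\zeta_t=0$. The result is a martingale in $m$ whose variance given $\mathcal F_{\tau'}$ is at most $s^2=C_1n^{-1/2}$. By the one-sided maximal inequality, it ever reaches $-h/2$ with conditional probability at most

$$\frac{s^2}{s^2+h^2/4}=:1-\rho,$$

where $\rho>0$ does not depend on $n$. If it never does and $\mathcal G_n$ holds, then $|z_m|\ge h/2-n^{-1/3}>0$ for all $m\ge\tau'$, so $\mathcal C$ fails.

With $\pi=\mathbb P(\tau'\le2n\mid\mathcal F_n)$, this and (16) give

$$\mathbb P(\mathcal C\cap\mathcal G_n\mid\mathcal F_n)\le\min(\tfrac12,1-\pi)+(1-\rho)\pi\le1-\rho/2.$$

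Now $\mathbb P(\mathcal C\setminus\mathcal G_n)\to0$, while $\mathbb P(\mathcal C\mid\mathcal F_n)\to\mathbf 1_{\mathcal C}$ by Lévy's zero-one law. Hence $\mathbf 1_{\mathcal C}\le1-\rho/2$ almost surely, and $\mathbb P(\mathcal C)=0$. ∎

## C Proof of Theorem 3

For a small $\varepsilon>0$, let $K'=O(d)\times[\sigma_{\min}-\varepsilon,\sigma_{\max}+\varepsilon]^d$. This set is forward invariant and almost surely contains $\theta_t$ for all large $t$.

**Lemma 9.** *Suppose a real-analytic $V:\Theta\to\mathbb R$ satisfies $FV\le-c|F|^2$ and $|\nabla V|\le C|F|$ on $K'$. Then $\theta_t$ converges almost surely.*

*Proof.* Put $p_k=\theta_{2^k}$, $\varepsilon_k=2^{-k/5}$ and $b_k=|F(p_k)|^2+\varepsilon_k$. Along a flow line in $K'$, the speed $|F|$ changes by a bounded factor in time $\log2$. For large $k$, (8) therefore gives

$$V(p_{k+1})\le V(p_k)-cb_k+C\varepsilon_k,\qquad\max_{2^k\le m\le2^{k+1}}|\theta_m-p_k|\le C\sqrt{b_k}.$$

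So $V(p_k)$ has a limit $V_\infty$, and $r_k:=\sum_{j\ge k}b_j\le C(|V(p_k)-V_\infty|+\varepsilon_k)$. By Lemma 11(b), there is $\beta\in[\frac12,1)$ such that, for large $k$,

$$r_k^\beta\le C\big(|F(p_k)|+\varepsilon_k^\beta\big)\le C\sqrt{b_k}.$$

Consequently $\sqrt{b_k}\le C(r_k-r_{k+1})/r_k^\beta\le C(r_k^{1-\beta}-r_{k+1}^{1-\beta})$. Thus $\sum_k\sqrt{b_k}<\infty$, and $\theta_t$ is Cauchy. ∎

Since $\dot S=[S,E^\top\dot E]$, equation (7) gives

$$\dot\delta=-Lv,\qquad\text{where }\ \langle w,Lw'\rangle=\kappa\sum_{i<j}c_{ij}S_{ij}^2(w_i-w_j)(w'_i-w'_j).\tag{17}$$

On $K'$, the quantity $|F|^2$ is comparable to

$$\sum_{i<j}S_{ij}^2(v_i-v_j)^2+|\delta-v|^2.\tag{18}$$

For a function $V(\delta,v)$ and a skew matrix $X$, we also have

$$d_EV[EX]=2\sum_{i<j}S_{ij}X_{ji}\big(\partial_{\delta_i}V-\partial_{\delta_j}V\big).\tag{19}$$

**Convergence for $\kappa<0$.** Take $V=\sum_i(\delta_i/\sqrt{v_i}+\sqrt{v_i})$. By (17),

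$$FV=|\kappa|\sum_{i<j}c_{ij}S_{ij}^2(v_i-v_j)\big(v_i^{-1/2}-v_j^{-1/2}\big)-\sum_i\frac{(\delta_i-v_i)^2}{2v_i^{3/2}}\le-c|F|^2.$$

Equations (18) and (19), together with $\partial_{v_i}V=(v_i-\delta_i)/(2v_i^{3/2})$, give $|\nabla V|\le C|F|$. Lemma 9 applies.

**Convergence for $\kappa>0$.** Now $L$ is a graph Laplacian. The sum $\sum_{j\ne i}S_{ij}^2=(S^2)_{ii}-S_{ii}^2$ is the variance of a distribution on the spectrum of $\Sigma$, so it is at most $(\sigma_{\max}-\sigma_{\min})^2/4$. Also $c_{ij}\le\alpha^2/(4\min_lv_l^2)$. Under the step-size condition and for small $\varepsilon$, we get on $K'$

$$\|L\|\le2\max_i\sum_{j\ne i}\kappa c_{ij}S_{ij}^2\le\frac{\kappa\alpha^2(\sigma_{\max}-\sigma_{\min})^2}{8(\sigma_{\min}-\varepsilon)^2}<1.$$

Put $z=\delta-v$ and $V=\frac12|\delta|^2+\frac12|z|^2$. Then $\nabla_\delta V=v+2z$ and $\nabla_vV=-z$, so $|\nabla V|\le C|F|$. Moreover,

$$FV=-\langle v,Lv\rangle-2\langle z,Lv\rangle-|z|^2\le-\big(1-\|L\|^{1/2}\big)\big(\langle v,Lv\rangle+|z|^2\big)\le-c|F|^2.$$

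Lemma 9 applies again.

**Linearization at the limit.** For any $\alpha$, (8) shows that a limit $(E,v)$ of $\theta_t$ is a zero of $F$. By Theorem 2, it is almost surely not linearly unstable. By (18), it satisfies $v=\delta$ and $(v_i-v_j)S_{ij}=0$. Thus $S$ is block diagonal, with one block for each value taken by the entries of $v$.

Write nearby states as $(Ee^X,v+\nu)$, and let $\chi$ be the diagonal of $[S,X]$. The linearized equations are

$$\dot X_{ij}=\frac\kappa2c_{ij}\Big((v_i-v_j)[S,X]_{ij}+S_{ij}(\nu_i-\nu_j)\Big),\qquad\dot\nu=\chi-\nu.\tag{20}$$

Since $\chi_i=2\sum_jS_{ij}X_{ji}$ and $(v_i-v_j)S_{ij}=0$, they imply $\dot\chi=-L\nu$.

**The limit for $\kappa<0$.** Suppose $S$ is not diagonal. By (17), $-L$ has an eigenvector $w$ with eigenvalue $\ell>0$. Choose $r>0$ with $r^2+r=\ell$. Then

$$\frac d{ds}\langle w,\chi+r\nu\rangle=r\,\langle w,\chi+r\nu\rangle.$$

This linear functional is nonzero, so $r$ is an eigenvalue of $DF$, which is excluded.

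Hence $S$ is diagonal and $v=\delta$, so $A=\alpha\Sigma^{-1/2}$. Formula (9) gives $R_T/\sqrt T\to\frac12\operatorname{tr}(A\Sigma)=\frac\alpha2\operatorname{tr}\Sigma^{1/2}$.

At this limit (20) is diagonal, with eigenvalues $-1$ and $\frac\kappa2c_{ij}(\sigma_i-\sigma_j)^2\le-\mu$. Let $d_k$ be the distance from $\theta_{2^k}$ to the limit in the coordinates $(X,\nu)$. By (8),

$$d_{k+1}\le\big(2^{-\min(\mu,1)}+o(1)\big)d_k+\tilde O\big((2^k)^{-1/4}\big).$$

This gives the stated rate at dyadic times, and (8) extends it to all times.

**The limit for $\kappa>0$.** Suppose $v$ is not constant. Take two blocks $I,J$ on which $v$ has values $v_I>v_J$. By (20), the submatrix $X_{IJ}$ obeys the closed equation

$$\dot X_{IJ}=\frac\kappa2c_{IJ}(v_I-v_J)\big(S_{II}X_{IJ}-X_{IJ}S_{JJ}\big).$$

The diagonal entries of $S_{II}$ equal $v_I$, and those of $S_{JJ}$ equal $v_J$. Hence

$$\lambda_{\max}(S_{II})-\lambda_{\min}(S_{JJ})\ge v_I-v_J>0.$$

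So $DF$ has a positive eigenvalue, which is excluded.

Therefore $v_j=\delta_j=\operatorname{tr}\Sigma/d$ for every $j$. This identifies the limit of $A_t$, and (9) gives the regret. The step-size condition was used only to prove convergence, which justifies the last sentence of (b). ∎

## D Useful lemmas

**Lemma 10 (Martingale sums).** *Let $D_t$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E_tD_t=0$ and $|D_t|\le b_t$, where $b_t$ is $\mathcal F_t$-measurable and $b_t=\tilde O(t^{-\gamma})$. Then*

$$\max_{n\le m\le2n}\Big|\sum_{t=n}^{m-1}D_t\Big|=\tilde O(n^{1/2-\gamma}).$$

*If $\gamma>1/2$, the bound holds uniformly over all $m\ge n$.*

*Proof.* Replacing $D_t$ by $D_t\mathbf 1\{b_t\le t^{-\gamma+\varepsilon}\}$ almost surely changes finitely many terms. For the new differences, the maximal Azuma inequality bounds the probability of a deviation $n^{1/2-\gamma+2\varepsilon}$ by $C\exp(-cn^{2\varepsilon})$. Apply Borel–Cantelli. For the last claim, sum over dyadic intervals. ∎

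We quote the following two classical results without proof.

**Lemma 11.** *(a) (Kelley, 1967.) Through each zero of a smooth vector field, and for each finite $k$, there passes a locally invariant $C^k$ submanifold tangent to the sum of the generalized eigenspaces of the linearization whose eigenvalues have nonpositive real part.*

*(b) (Łojasiewicz, 1965.) Let $V$ be a real-analytic function on a real-analytic Riemannian manifold, let $K'$ be compact, and let $V_\infty\in\mathbb R$. There are $\beta\in[\frac12,1)$ and $C,\varepsilon>0$ such that $|V-V_\infty|^\beta\le C|\nabla V|$ on $K'\cap\{|V-V_\infty|<\varepsilon\}$.*
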